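# DISTRIBUTED GRADIENT ALGORITHMS WITH COMPONENTWISE MESSAGES: EXACT CONDITIONS FOR A STEP-SIZE INDEPENDENT OF THE TIMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider processors that run a constant step-size gradient algorithm on the same smooth, strongly convex cost and form convex combinations of their results, different components being combined at different times. For zero communication delays, we determine the finite sets of combining matrices that allow, in every dimension, a step-size independent of the time between communications. If the processors may compute at different times, the matrices must conserve a weighted average. If they compute in lockstep and the cost is quadratic, the matrices must have a common quadratic Lyapunov function, up to an arbitrarily small slack. For general costs in lockstep, this function must be a positive combination of squared pairwise differences. Each condition is necessary and sufficient, and the three are distinct. We also find the critical condition number for $M$ processors in lockstep with arbitrary combining matrices.

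## 1. INTRODUCTION

In the model of Tsitsiklis, Bertsekas and Athans [14], several processors may update the same variables and reconcile their results through convex combinations. A message need not carry a whole vector: each component has its own transmission times and combining coefficients. The constant step-size theorem of [14] gives convergence below a step-size bound that shrinks as the time between communications grows.

Suppose that the cost is strongly convex and that every processor updates every component. It is then not obvious that the timing should matter. Each processor would converge on its own, and a convex combination of vectors is no farther from the minimizer than the worst of them. For messages carrying whole vectors, step-sizes that do not depend on the network are indeed known in several settings [5,9,15]. This argument fails once components are combined separately, because a processor can assemble a vector worse than any that was held before. We ask which combining rules still allow the step-size to ignore the timing.

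For zero delays, the answer depends only on the Lyapunov functions of the combining process.

| Computations | Costs | Necessary and sufficient condition |
|---|---|---|
| at arbitrary times | quadratic, or general | a conserved weighted average |
| in lockstep | general | a common Lyapunov function $\sum c_{ij}(v_i-v_j)^2$, $c_{ij}>0$ |
| in lockstep | quadratic | a common quadratic Lyapunov function |

In the last two rows an arbitrarily small slack is allowed. When a condition fails, a single cost function defeats every small step-size, and the vector needs to be cut into only two or three components.

Sufficiency follows by standard arguments; see [10] for the doubly stochastic case. The substance lies in necessity. A common quadratic Lyapunov function is normally a conservative certificate [3]. The nearest-neighbor agreement algorithm of [6], for example, converges although it has none, as proved by Olshevsky and Tsitsiklis [11]. We show that when the combining process is part of a gradient algorithm, the certificate becomes exact. A loosely analogous phenomenon in robust control is the necessity of scaled small-gain conditions for time-varying uncertainty [13].

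Instability under componentwise asynchronism is classical when each processor updates only its own component and uses outdated values of the others [4]. In our main theorems every processor evaluates the whole gradient and no value is outdated. Partial transmissions have been studied in adaptive filtering [1] and in decentralized learning [2]. The closest work is [2], which proves convergence for undirected regular graphs. It also derives the linear system obeyed by the disagreement in the lockstep quadratic case, and studies that system numerically. We know of no earlier necessary and sufficient condition of the above kind. Our constructions adapt a device introduced by Paszkiewicz for products of projections [7,8,12].

Section 2 presents the model, some examples, and a lemma describing what a schedule can be made to do. Section 3 contains the main results, and Section 4 discusses their scope. The lemma is proved in Appendix A and the remaining results in Appendix B.

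## 2. A MODEL OF DISTRIBUTED COMPUTATION

Let $H=H_1\times\cdots\times H_L$ be a product of finite-dimensional Euclidean spaces, called *components*. By a *cost* we mean a function $J$ on $H$ that is $\mu$-strongly convex, $\mu>0$, and has a $K$-Lipschitz gradient. Its minimizer is $x^*$ and its condition number is $\kappa=K/\mu$.

There are $M\ge2$ processors. Processor $i$ holds $x^i(n)\in H$ and updates it by

$$x^i_\ell(n+1)=\sum_{j=1}^M a^{ij}_\ell(n)\,x^j_\ell(n)+\gamma\, s^i_\ell(n). \tag{2.1}$$

Here $s^i(n)=-\nabla J(x^i(n))$ if processor $i$ computes at time $n$, and $s^i(n)=0$ otherwise. This is the algorithm of [14] with complete overlap and zero delays.

A *protocol* is a finite set $\mathcal A$ of stochastic $M\times M$ matrices with positive diagonals. We require that it contain $I$ and that its links, taken together, form a strongly connected graph. Its smallest positive entry is denoted by $\alpha$.

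A *schedule* specifies who computes at each time and chooses each matrix $A_\ell(n)=[a^{ij}_\ell(n)]$ from $\mathcal A$. It is *regular* if, for some $B$, the following hold during any $B$ consecutive times:

(i) every processor computes;

(ii) the links used by each component form a strongly connected graph.

A schedule is in *lockstep* if, at each time, either all processors compute and all $A_\ell(n)$ equal $I$, or no processor computes.

The algorithm *converges* if $x^i(n)\to x^*$ for all $i$ and all initial values. For a quadratic cost and a periodic schedule, it *diverges exponentially* if the map taking the errors through one period has spectral radius greater than 1. The errors then grow exponentially for almost all initial values.

**Remarks:**

1. A periodic regular schedule satisfies Assumptions 2.1, 2.2 and 2.4 of [14].

2. If $L=1$, the algorithm converges for every protocol, every regular schedule and every $\gamma<2\alpha/K$. Indeed, let $\theta<1$ be the Lipschitz constant of $x\mapsto x-(\gamma/\alpha)\nabla J(x)$, and let $m(n)=\max_i\|x^i(n)-x^*\|$. A computation brings a processor at least $\alpha(1-\theta)m(n)$ below the level $m(n)$, and each later step keeps a fraction $\alpha$ of this gain. Hence $m(n+B)\le(1-\alpha^B(1-\theta))m(n)$.

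### Conditions on the combining coefficients

Let $\mathbf 1$ be the vector of ones, let $e_i$ be the $i$-th unit vector, and let $\Pi=I-\mathbf 1\mathbf 1^T/M$.

**Condition C (conserved average):** There is a positive probability vector $w$ with $w^TA=w^T$ for all $A\in\mathcal A$.

**Condition Q (quadratic form):** For every $\varepsilon>0$ there is a nonnegative quadratic form $Q$ on $\mathbb R^M$, vanishing only on the multiples of $\mathbf 1$, such that

$$Q(Av)\le(1+\varepsilon)\,Q(v),\qquad \forall A\in\mathcal A,\ \forall v. \tag{2.2}$$

**Condition P (pairwise form):** Condition Q holds with forms of the type $Q(v)=\sum_{i<j}c_{ij}(v_i-v_j)^2$, where all $c_{ij}>0$.

Clearly P implies Q. Also C implies P, with $c_{ij}=w_iw_j$, by Jensen's inequality. Condition P always holds for $M=2$.

Suppose that $\mathcal A$ is invariant under relabeling of the processors. As in [11], we may average (2.2) over all relabelings, which turns $Q$ into a multiple of $\|\Pi v\|^2$. Both P and Q then say that no $A\in\mathcal A$ increases $\|\Pi v\|$.

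### Examples

**Example I: Symmetric Averaging.** Doubly stochastic protocols satisfy C.

**Example II: Broadcasting.** The protocol consists of $I$ and the matrices $(1-a)I+a\mathbf 1e_i^T$, where $0<a<1$. Each broadcast multiplies $\Pi v$ by $1-a$, so P holds. Condition C fails.

**Example III: One-Way Messages.** The protocol consists of $I$ and the matrices $I+ae_i(e_j-e_i)^T$, $i\ne j$, where $0<a<1$. Condition C fails. For $M\ge3$, Q fails too: if $v=(0,1,-1,0,\dots,0)$, a message from processor 2 to processor 1 increases $\|\Pi v\|$.

**Example IV: Nearest-Neighbor Averaging [6].** Any undirected graph is chosen, and each processor averages itself and its neighbors with equal weights. For $M\ge4$, Q fails. To see this, let $A$ correspond to the path 1–2–3, with the other processors isolated, and let $u=e_1+e_2+e_3$. Then $Au=u$ and $\langle\Pi u,Ae_2-e_2\rangle=(1-3/M)/3>0$. So $A$ increases $\|\Pi v\|$ at $v=su+e_2$ for large $s$.

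**Example V: Q without P.** Let $M=4$. Define idempotent matrices $A_1,A_2,A_3$ by the substitutions

$$v_3\leftarrow\tfrac14(2v_1+v_2+v_4),\qquad v_4\leftarrow\tfrac14(v_1+2v_2+v_3),\qquad (v_1,v_2)\leftarrow(v_3,v_4).$$

The protocol consists of $I$ and the matrices $(I+A_k)/2$. Each substitution minimizes

$$(v_1-v_3)^2+(v_1-v_3)(v_2-v_4)+(v_2-v_4)^2+(v_3-v_4)^2$$

over the entries that it changes. Hence Q holds.

Suppose that P held. Normalizing and letting $\varepsilon\to0$, we would obtain a nonzero pairwise form, with $c_{ij}\ge0$, that no matrix of the protocol increases. The same would be true of the limits $A_k$ of their powers, so each substitution would minimize this form too. The first two substitutions force $c_{13}=c_{24}=2c_{34}$ and $c_{14}=c_{23}=c_{34}$. The third forces $c_{12}+c_{14}=0$. All coefficients therefore vanish, a contradiction.

### Operations that a schedule can imitate

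A *configuration* is a matrix $X$ with columns $x^1,\dots,x^M$, and $\|X\|$ is its Frobenius norm. Applying a matrix $A$ to a component multiplies the corresponding rows of $X$ on the right by $A^T$. We write $P_S$ for the orthogonal projection on a subspace $S$.

Let $\bar{\mathcal A}$ be the closure of the set of finite products of matrices of $\mathcal A$. A positive probability vector $w$ is a *limit weight* if $\mathbf 1w^T\in\bar{\mathcal A}$. At least one exists, since the product of all matrices of $\mathcal A$ is primitive.

Let $E=E_0\oplus E_1$ be a Euclidean space. We consider two ideal operations on configurations in $E$.

*Combination.* A matrix of $\bar{\mathcal A}$ is applied to the $E_0$-part or to the $E_1$-part.

*Rotation.* For an orthogonal map $O$ of $E$ and a limit weight $w$,

$$X\mapsto \bar X+O(X-\bar X),\qquad \bar X=Xw\mathbf 1^T .$$

Let $W$ be a finite product of these operations. We require that it apply some matrix $\mathbf 1w^T$, with $w$ a limit weight, to each nonzero $E_k$. Let $\phi$ be a cost on $E_0$, let $t>0$, and let $\mathcal I$ be a set of processors. Let $\mathcal F$ move the processors of $\mathcal I$ for time $t$ along the flow $\dot x=-\nabla\phi(x)$. We call the map

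$$\Psi=\mathcal F\circ P_{E_0}\circ W, \tag{2.3}$$

defined on configurations in $E_0$, an *ideal cycle*.

**Lemma 2.1:** Let $\Psi$ be an ideal cycle and let $\varepsilon,\rho>0$. There exist a space $H\supset E$ with three components (two if $E_1=\{0\}$) and a cost $J$ on $H$ with $K=1$, such that the following hold.

(i) For every $\gamma\in(0,1]$ there is a periodic regular schedule whose period map $\hat\Psi$ satisfies

$$\|\hat\Psi(X)-\Psi(P_{E_0}X)\|\le\varepsilon,\qquad \forall\,\|X\|\le\rho .$$

The schedule never combines and computes at the same time. It is in lockstep if $\mathcal I$ contains all processors.

(ii) If $\phi$ is a quadratic form, so is $J$. If in addition $\Psi$ has spectral radius greater than 1, then for $\rho=1$ and small enough $\varepsilon$ all these schedules diverge exponentially.

**Proof:** See Appendix A.

## 3. CONVERGENCE RESULTS

We begin with the case in which processors may be idle.

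**Theorem 3.1:** Let $\mathcal A$ be a protocol.

a) If Condition C holds, the algorithm converges for every cost, every regular schedule and every $\gamma\in(0,2\alpha/K)$.

b) If Condition C fails, there is a quadratic cost on a space with two components such that, for every $\gamma\in(0,1/K]$, some periodic regular schedule diverges exponentially.

**Proof:** See Appendix B.

The idea behind part (b) is as follows. Without Condition C there are two different limit weights, so the configuration can be turned about two different centers. Two half-turns make a translation proportional to the disagreement. A processor that computes alone creates some disagreement, and repeated half-turns convert it into an arbitrarily large common error.

The assumption of zero delays cannot be removed from part (a).

**Corollary 3.1:** Suppose that a schedule may also deliver a message one time unit after it is sent. Then the conclusion of Theorem 3.1(b) holds for every protocol.

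**Proof:** See Appendix B.

### Computations in lockstep

**Theorem 3.2:** Let $\mathcal A$ be a protocol.

a) If Condition Q holds, the algorithm converges for every quadratic cost, every regular lockstep schedule and every $\gamma\in(0,2/K)$. If Condition P holds, the same is true for every cost.

b) If Condition Q fails, there is a quadratic cost on a space with three components such that, for every $\gamma\in(0,1/K]$, some periodic regular lockstep schedule diverges exponentially.

c) If Condition P fails, there is a cost on a space with three components such that, for every $\gamma\in(0,1/K]$, some periodic regular lockstep schedule fails to converge from an open set of initial values. That schedule has a periodic trajectory on which the processors disagree.

**Proof:** See Appendix B.

Rotations allow a schedule to present to each matrix the part of the disagreement that this matrix expands. They preserve only the Gram matrix of the disagreement, and a linear function of the Gram matrix is a quadratic form. This explains Condition Q. A nonlinear gradient step can shrink the pairwise distances by unrelated amounts, which leaves only the forms of Condition P.

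Thus broadcasting (Example II) converges in lockstep but can diverge if processors are allowed to idle. Nearest-neighbor averaging (Example IV) can diverge even in lockstep, with four processors. Example V shows that quadratic costs are not the worst case: its lockstep schedules converge for all of them, but can sustain an oscillation for another strongly convex cost.

The costs supplied by Lemma 2.1 are very badly conditioned. Our last result shows that, with more components, moderate condition numbers suffice. Let

$$c_M=\sqrt{2\lfloor M^2/4\rfloor/M},\qquad \kappa_M=\frac{c_M+1}{c_M-1}.$$

Thus $\kappa_2=\infty$, $\kappa_3=7+4\sqrt3$, $\kappa_4=3+2\sqrt2$, and $\kappa_M-1\sim\sqrt{8/M}$.

**Theorem 3.3:**

a) If $\kappa<\kappa_M$, the algorithm converges for every protocol, every regular lockstep schedule and every $\gamma\in(0,2/(K+\mu)]$.

b) If $\kappa>\kappa_M$, there is a quadratic cost with condition number $\kappa$, on a space with $M!$ scalar components, with the following property. For the protocol of Example III, with any $a$, and for every $\gamma>0$, some periodic regular lockstep schedule diverges exponentially.

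**Proof:** See Appendix B.

## 4. EXTENSIONS, APPLICATIONS AND CONCLUSIONS

The negative results do not conflict with [14]. For fixed $B$, a small enough step-size always gives convergence. In the schedules of Lemma 2.1, the number of messages per period does not depend on $\gamma$, but the period grows like $1/\gamma$. What fails is the choice of a step-size before a bound on the timing is known.

Lockstep processors that start equal remain equal, so the failures in Theorems 3.2 and 3.3 require some initial disagreement. For quadratic costs it may be arbitrarily small. Additive noise with zero mean does not remove the divergence in the quadratic case, since the expected iterates obey the same recursion.

Several questions remain open. We have not treated the boundary case $\kappa=\kappa_M$, or lockstep computation with delays. We do not know whether two components suffice in Theorem 3.2. It would also be useful to find the critical condition number of an individual protocol.

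The results bear on systems that transmit a model in fragments. Under any regular schedule, whole vectors may be combined with the weights of any protocol. Once they are split, a guarantee that is uniform in the timing requires one of the three conditions of Section 2. For a given slack $\varepsilon$, each can be tested by linear or semidefinite programming on $M\times M$ matrices, with no reference to the cost or its dimension.

## APPENDIX A

**Proof of Lemma 2.1:** We replace the ideal operations by real ones in four steps. The parameters of each step are fixed before the next step begins. Steps 1 and 2 adapt the construction in Lemma 2.1 of [8], which goes back to [7,12], and Step 3 is modeled on Lemma 2.2 of [8]. We may assume that $W$ contains a rotation, by inserting one with $O=I$.

*Step 1: Rotations from projections.* Let $\tilde E=E\oplus E'$, where $E'$ is a copy of $E$, and let $j:E\to E'$ be the identification.

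If $u,v:E\to\tilde E$ are linear isometries with orthogonal ranges, then $u_\theta=u\cos\theta+v\sin\theta$ is an isometry. The projection on the range of $u_{\theta'}$ takes $u_\theta h$ to $\cos(\theta'-\theta)\,u_{\theta'}h$. Therefore $N$ projections take $uh$ to $\cos^N(\pi/2N)\,vh$.

Passing first from the identity to $j$, and then from $j$ to $O$, we obtain a product of $2N$ projections that equals $\cos^{2N}(\pi/2N)\,O$ on $E$. The scalar factor tends to 1. Hence, on configurations in $E$, the map $W$ is a limit of products $W'$ of combinations and of operations

$$X\mapsto \bar X+P_S(X-\bar X),\qquad S\text{ a subspace of }\tilde E. \tag{A.1}$$

Combinations on $E_0$ are applied here to $E_0\oplus E'$, whose $E'$-part is zero whenever they occur. Fix $N$ so that replacing $W$ by $W'$ changes (2.3) by at most $\varepsilon/2$ for $\|X\|\le\rho$.

*Step 2: A chain of subspaces.* Let $S_1=E_0$ and $S_2=\tilde E$, and let $S_3,\dots,S_R$ be the subspaces occurring in $W'$. Let $F$ be the orthogonal sum of copies of $S_1,\dots,S_R$, with embeddings $\iota_q:S_q\to F$. We take $H=\tilde E\oplus F$, with components $E_0\oplus E'$, $E_1$ and $F$.

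Given $\delta>0$, define $Z_0=\{0\}$ and

$$Z_q=Z_{q-1}+\{h+\beta_q\iota_qh:\ h\in S_q\},\qquad q=1,\dots,R .$$

We claim that numbers $\beta_q\in(0,\delta]$ and integers $n_q\ge1$ can be chosen successively so that

$$\|(P_{\tilde E}P_{Z_q})^{n_q}-P_{S_q}\|\le\delta . \tag{A.2}$$

Since the earlier $\beta_p$ are positive, $Z_{q-1}\cap\tilde E=\{0\}$. So the sum $Z'=Z_{q-1}+S_q$ is direct, and $Z'\cap\tilde E=S_q$. By von Neumann's theorem on alternating projections, $(P_{\tilde E}P_{Z'})^n\to P_{S_q}$. Choose $n_q$ so that the error is below $\delta/2$. Because the sum is direct, $P_{Z_q}\to P_{Z'}$ as $\beta_q\to0$, and (A.2) follows for small $\beta_q$.

For $q\ge2$, repeat the following $n_q$ times: all processors apply $P_{Z_q}$, and then $\mathbf 1w^T$ is applied to the component $F$. The resulting map is

$$X\mapsto P_{Z_q}\bar X+(P_{\tilde E}P_{Z_q})^{n_q}(X-\bar X). \tag{A.3}$$

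Its norm is bounded by a constant depending only on $M$. Every $h\in\tilde E$ lies within $\delta\|h\|$ of $Z_2\subset Z_q$. Hence, on configurations in $\tilde E$, the map (A.3) is within $O(\delta)$ of (A.1) with $S=S_q$. Also, $\|P_{Z_1}-P_{E_0}\|\le\delta$.

Let $W''$ be obtained from $W'$ by substituting (A.3) for each operation (A.1). Telescoping gives

$$\|P_{Z_1}W''P_{Z_1}-P_{E_0}W'P_{E_0}\|=O(\delta). \tag{A.4}$$

Here and below, the constants in $O(\delta)$ depend only on $W'$, $\phi$, $t$ and $\rho$.

*Step 3: Projections from gradient steps.* Let $Z_{R+1}=H$ and, for $\tau\in(0,1)$, define

$$G=\sum_{q=1}^R\tau^{2(R-q)}\,(P_{Z_{q+1}}-P_{Z_q}).$$

This operator is positive semidefinite with kernel $Z_1$. Its norm is 1, because $\dim Z_R=\dim F<\dim H$. Its eigenvalues are at most $\tau^{2(R-q)+2}$ on $Z_q$ and at least $\tau^{2(R-q)}$ on $Z_q^\perp$.

Let $t_q=\tau^{-2(R-q)-1}$. For every $\gamma\in(0,1]$, the eigenvalues of $(I-\gamma G)^{\lceil t_q/\gamma\rceil}$ lie in $[1-2\tau,1]$ on $Z_q$ and in $[0,e^{-1/\tau}]$ on $Z_q^\perp$. So a run of gradient steps for $\frac12\langle z,Gz\rangle$ approximates $P_{Z_q}$, uniformly in $\gamma$.

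The product $P_{Z_1}W''P_{Z_1}$ has finitely many factors. Replace each projection by such a run, and each matrix of $\bar{\mathcal A}$ by a finite product from $\mathcal A$. We take $\tau$ so small, and the products so accurate, that the total change is at most $\delta$. We also make every product that approximates some $\mathbf 1w^T$ entrywise positive.

*Step 4: The flow.* Let $\Lambda:H\to E_0$ vanish on $Z_1^\perp$ and take $h+\beta_1\iota_1h$ to $(1+\beta_1^2)^{1/2}h$. It is an isometry on $Z_1$, and $\|\Lambda-P_{E_0}\|=O(\delta)$. Define

$$J(z)=\tfrac12\langle z,Gz\rangle+\eta\,\phi(\Lambda z).$$

The two terms depend on the $Z_1^\perp$-part and the $Z_1$-part of $z$, respectively. So for small $\eta>0$, $J$ is a cost with $K=1$.

In the schedule of Step 3, the sum of the step-sizes is bounded independently of $\gamma$ and $\eta$. The second term of $J$ therefore changes its outcome by $O(\eta)$, uniformly for $\|X\|\le\rho$ and $\gamma\le1$.

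We now append $\lceil t/(\eta\gamma)\rceil$ computations by the processors of $\mathcal I$. These do not increase the $Z_1^\perp$-part, which is $O(\delta)$. On $Z_1$, identified with $E_0$ through $\Lambda$, they are Euler's method for the flow of $\phi$, with step $\eta\gamma\le\eta$. For small $\eta$, (A.4) therefore gives

$$\|\hat\Psi(X)-\mathcal F(P_{E_0}W'P_{E_0}X)\|=O(\delta),\qquad \|X\|\le\rho .$$

A small enough $\delta$ yields the bound in (i). In each period, every processor computes and every component receives a positive product. The schedule is thus regular, and its other stated properties hold by construction.

For (ii), $J$ is a quadratic form, so $\hat\Psi$ is linear. Take a circle bounding a disc in $\{|z|>1\}$, which encloses an eigenvalue of $\Psi$ and passes through none. The operator $\Psi P_{E_0}$ is the orthogonal sum of $\Psi$ and zero, so its resolvent on this circle is bounded independently of $H$. For small $\varepsilon$, no operator on the segment from $\Psi P_{E_0}$ to $\hat\Psi$ has an eigenvalue on the circle. Hence $\hat\Psi$ has an eigenvalue inside it. ∎

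## APPENDIX B

**Proof of Theorem 3.1:** a) Take $x^*=0$, and write $x^i=x^i(n)$, $s^i=s^i(n)$ and $z^i=x^i+(\gamma/\alpha)s^i$. By (2.1), $x^i_\ell(n+1)$ is a convex combination of the $x^j_\ell$ and of $z^i_\ell$, the latter having weight $\alpha$. Therefore

$$\|x^i_\ell(n+1)\|^2\le\sum_ja^{ij}_\ell(n)\|x^j_\ell\|^2+\alpha\big(\|z^i_\ell\|^2-\|x^i_\ell\|^2\big)-\alpha\|z^i_\ell-x^i_\ell(n+1)\|^2 .$$

Convexity and smoothness give $\langle x^i,s^i\rangle\le-\|s^i\|^2/K$. Multiply by $w_i$, sum over $i$ and $\ell$, and use Condition C. For $\mathcal V(n)=\sum_iw_i\|x^i(n)\|^2$ we obtain

$$\mathcal V(n+1)\le \mathcal V(n)-\sum_iw_i\Big[\gamma\Big(\frac2K-\frac\gamma\alpha\Big)\|s^i\|^2+\alpha\|z^i-x^i(n+1)\|^2\Big].$$

It follows that $s^i(n)\to0$ and $x^i(n+1)-x^i(n)\to0$. When processor $i$ computes, $\|x^i(n)\|\le\|s^i(n)\|/\mu$. Such times are at most $B$ apart, so $x^i(n)\to0$.

b) Let $w$ be a limit weight. Since C fails, $w'=A^Tw\ne w$ for some $A\in\mathcal A$. The vector $w'$ is positive and $\mathbf 1w'^T=\mathbf 1w^TA$, so it is also a limit weight. Choose $i$ with $w'_i>w_i$.

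Take $E_0=\mathbb R$ and $E_1=\{0\}$, and write configurations as column vectors. The rotation with $O=-1$ and weight $w$ is $R_w=2\,\mathbf 1w^T-I$. We have

$$(R_{w'}R_w)^m=I+2m\,\mathbf 1(w-w')^T .$$

Let

$$W=\mathbf 1w^T(R_{w'}R_w)^m=\mathbf 1\,\big(w+2m(w-w')\big)^T .$$

Take $\phi(x)=x^2/2$, $t=\ln2$ and $\mathcal I=\{i\}$, so that $\mathcal F$ halves the $i$-th entry. The ideal cycle $\mathcal FW$ has the eigenvalue

$$1-\tfrac12w_i+m(w'_i-w_i),$$

which exceeds 1 for large $m$. The result follows from Lemma 2.1(ii). ∎

**Proof of Corollary 3.1:** We may assume that C holds. By strong connectivity, the conserved vector $w$ is unique. Choose $A'\in\mathcal A$ and $i\ne j$ with $a'^{ij}>0$. Choose $A\in\mathcal A$ whose $j$-th row is not $e_j^T$.

Apply $A$ and then $A'$ at consecutive times, with no computations. In the second step, let the message from $j$ to $i$ be one time unit old. The net effect is

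$$\tilde A=A'A+a'^{ij}e_ie_j^T(I-A).$$

This matrix is stochastic and has a positive diagonal. Moreover,

$$w^T\tilde A-w^T=w_i\,a'^{ij}\,e_j^T(I-A)\ne0 .$$

So $\mathcal A\cup\{\tilde A\}$ violates C. Apply Theorem 3.1(b) to this protocol. The resulting schedules do not compute while combining, so each use of $\tilde A$ can be replaced by the two steps above. ∎

For the lockstep results, let $\bar K=(K+\mu)/2$ and $\Delta=(K-\mu)/2$. We use the standard representation

$$x-\gamma\nabla J(x)=(1-\gamma\bar K)\,x+\gamma\Delta\, f(x),\qquad f\text{ nonexpansive}. \tag{B.1}$$

For $0<\gamma<2/K$, this map is a contraction with some modulus $\theta<1$.

**Lemma B.1:** For a regular lockstep schedule and $0<\gamma<2/K$, if $X(n)\Pi\to0$, then $x^i(n)\to x^*$ for all $i$.

**Proof:** A combining step moves $x^i$ by at most a constant multiple of $\|X(n)\Pi\|$. A computation multiplies $\|x^i-x^*\|$ by at most $\theta$, and one occurs in every $B$ steps. □

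**Proof of Theorem 3.2:** a) Choose $\varepsilon$ with $(1+\varepsilon)^B\theta^2<1$, and let $Q$ satisfy (2.2). Identifying $Q$ with its matrix, let $\mathcal V(X)=\operatorname{tr}(XQX^T)$. This is the sum of the values of $Q$ on the rows of $X$, so a combining step multiplies it by at most $1+\varepsilon$.

For a quadratic cost with Hessian $G$, a computation takes $XQ^{1/2}$ to $(I-\gamma G)XQ^{1/2}$. It therefore multiplies $\mathcal V$ by at most $\theta^2$. For a pairwise form, $\mathcal V=\sum c_{ij}\|x^i-x^j\|^2$, and the same bound holds for every cost. In both cases $\mathcal V\to0$, and Lemma B.1 applies.

Parts (b) and (c) share the first two steps of their proof.

*Step 1: A dual certificate.* We work in the space of symmetric matrices that annihilate $\mathbf 1$. Let $\mathcal K_Q$ be its positive semidefinite cone. Let $\mathcal K_P$ be the cone generated by the matrices $(e_i-e_j)(e_i-e_j)^T$. Both have nonempty interior. The first is self-dual, and

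$$\mathcal K_P^*=\{N:\ (e_i-e_j)^TN(e_i-e_j)\ge0,\ \forall i,j\}.$$

Let $\mathcal K=\mathcal K_Q$ in part (b) and $\mathcal K=\mathcal K_P$ in part (c).

By hypothesis, for some $\varepsilon>0$, the linear space of tuples

$$\big(Q,\ ((1+\varepsilon)Q-A^TQA)_{A\in\mathcal A}\big)$$

misses the interior of $\mathcal K\times\prod_A\mathcal K_Q$. By separation, it is orthogonal to a nonzero tuple $(N,(N_A))$ with $N\in\mathcal K^*$ and $N_A\in\mathcal K_Q$. Put

$$\Gamma=\sum_AN_A,\qquad \Gamma'=\sum_A\Pi AN_AA^T\Pi .$$

Orthogonality says that $\Gamma'-(1+\varepsilon)\Gamma=N$. In particular $\Gamma\ne0$, since otherwise the whole tuple would vanish. With $c=\varepsilon/(2+\varepsilon)$, we obtain

$$\Gamma'-\Gamma-c\,(\Gamma+\Gamma')\in\mathcal K^* . \tag{B.2}$$

Let $d$ be the rank of $\Gamma+\Gamma'$, and write $\Gamma+\Gamma'=Y^TY$ with $Y$ of size $d\times M$. Then $Y$ has full row rank and $Y\mathbf 1=0$.

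Since $N_A\preceq Y^TY$, there is a $d\times d$ matrix $U_A$ with $Y^TU_A^TU_AY=N_A$. The matrix $U_AYA^T\Pi$ has Gram matrix $\Pi AN_AA^T\Pi\preceq Y^TY$, so its rows lie in the row space of $Y$. Hence

$$U_AYA^T\Pi=V_AY \tag{B.3}$$

for some $d\times d$ matrix $V_A$. Define the symmetric matrix

$$D=\tfrac12\sum_A\,(V_A^TV_A-U_A^TU_A).$$

Then $Y^TDY=(\Gamma'-\Gamma)/2$, and (B.2) becomes

$$Y^T\big(D-\tfrac c2I\big)Y\in\mathcal K^* . \tag{B.4}$$

*Step 2: An expanding cycle.* Take $E_0=E_1=\mathbb R^d$. Fix a limit weight $w$, to be used in all rotations. Let $\Pi_w=I-w\mathbf 1^T$, so that $X\Pi_w=X-\bar X$. Put $X_0=Y\Pi_w$, which is a translate of the configuration $Y$ and satisfies $X_0\Pi_w=X_0$. Since $\Pi\Pi_w=\Pi_w$ and $\Pi_wA^T\Pi_w=A^T\Pi_w$, equation (B.3) gives

$$U_AX_0A^T\Pi_w=V_AX_0 . \tag{B.5}$$

For a $d\times d$ matrix $U$ and small $t>0$, define the orthogonal map

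$$O_U=\exp\left(\sqrt t\begin{pmatrix}0&-U^T\\U&0\end{pmatrix}\right)=\begin{pmatrix}I-\frac t2U^TU&-\sqrt t\,U^T\\ \sqrt t\,U&I-\frac t2UU^T\end{pmatrix}+O(t^{3/2}).$$

For each $A\in\mathcal A$, consider the following block of operations:

1. Rotate by $O_{U_A}$.
2. Apply $A$ to $E_1$.
3. Rotate by $O_{V_A}^T$.
4. Apply $\mathbf 1w^T$ to $E_1$.

Suppose that the processors agree on $E_1$ before the block. Then they also agree on it afterwards, and their common value has no effect on the $E_0$-part. Multiplying out, the $E_0$-part $X$ becomes $X+t\mathcal L_AX+O(t^{3/2})$, where

$$\mathcal L_AX=V_A^TU_AXA^T\Pi_w-\tfrac12\,(U_A^TU_A+V_A^TV_A)\,X\Pi_w .$$

By (B.5), $\mathcal L_AX_0=\frac12(V_A^TV_A-U_A^TU_A)X_0$.

We need one more block: rotate by the map exchanging $E_0$ and $E_1$, apply $\mathbf 1w^T$ to $E_0$, and rotate back. This is the identity whenever the processors agree on $E_1$.

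Let $W_t$ be the product of all these blocks. It meets the requirement in the definition of an ideal cycle. On configurations in $E_0$, with $\mathcal L=\sum_A\mathcal L_A$, we have

$$P_{E_0}W_t=I+t\mathcal L+o(t),\qquad \mathcal LX_0=DX_0 . \tag{B.6}$$

Let $\Psi_t$ be the ideal cycle formed by $W_t$ and by the time-$t$ flow of a cost $\phi$, applied by all processors. It remains to choose $\phi$.

*Step 3: Part (b).* Since $Y$ has full row rank, (B.4) says that $D\succeq\frac c2I$. Take

$$\phi(x)=\tfrac12\,x^T\big(D-\tfrac c4I\big)x,$$

which is positive definite. As $t\to0$, the operator $(\Psi_t-I)/t$ tends to $X\mapsto\mathcal LX-DX+\frac c4X$. By (B.6), this limit has the eigenvector $X_0\ne0$ with eigenvalue $c/4$. For small $t$, therefore, $\Psi_t$ has an eigenvalue with real part greater than 1. Lemma 2.1(ii) completes the proof of (b).

*Step 4: Part (c).* Let $p^1,\dots,p^M$ be the columns of $X_0$. They are not all equal, because $\Gamma\ne0$. Now (B.4) says that

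$$(p^i-p^j)^TD\,(p^i-p^j)\ge\tfrac c2\|p^i-p^j\|^2,\qquad\forall i,j . \tag{B.7}$$

The matrix $D$ may be indefinite. We construct a cost whose gradient nevertheless equals $Dp^i$ at each $p^i$, and whose curvature there is large.

Let $\lambda=\|\mathcal L\|+1$. For $\delta>0$, define

$$\psi(x)=\tfrac12\,x^T(D-\delta I)x,\qquad h(u)=\min_v\big\{\tfrac\lambda2\|u-v\|^2+\delta\|v\|\big\}.$$

The function $h$ is convex and Lipschitz. It is at most $\delta\|u\|$, and it equals $\frac\lambda2\|u\|^2$ near zero. Put

$$\phi_0(x)=\tfrac\delta2\|x\|^2+\max_i\big\{\psi(p^i)+\langle\nabla\psi(p^i),x-p^i\rangle+h(x-p^i)\big\}.$$

At $x=p^j$, the $j$-th term in the maximum equals $\psi(p^j)$. By (B.7), a term with $p^i\ne p^j$ is at most

$$\psi(p^j)-\tfrac12\big(\tfrac c2-\delta\big)\|p^i-p^j\|^2+\delta\|p^i-p^j\| .$$

This is strictly smaller if $\delta$ is small. So, near $p^j$, the function $\phi_0$ is quadratic, with gradient

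$$Dp^j+(\lambda+\delta)(x-p^j). \tag{B.8}$$

Let $\phi$ be the convolution of $\phi_0$ with a smooth, even probability density of small support. It is strongly convex. Its gradient is Lipschitz, since $\phi_0$ is the sum of a quadratic and a Lipschitz function. Its gradient is still given by (B.8) within some distance $2r$ of each $p^j$. We take $r$ so small that the processors disagree in every configuration within distance $r$ of $X_0$.

By (B.6) and (B.8), uniformly for $\|X-X_0\|\le r$,

$$\Psi_t(X)-X_0=\big(I+t\mathcal L-t(\lambda+\delta)I\big)(X-X_0)+o(t).$$

The norm of the right side is at most $(1-t)r+o(t)$. Fix $t$ so small that this is at most $(1-t/2)r$.

Apply Lemma 2.1(i) with $\varepsilon=tr/2$ and $\rho=\|X_0\|+r$. For every $\gamma\in(0,1]$, the period map $\hat\Psi$ takes the closed ball of radius $r$ about $X_0$, in the space of configurations in $H$, into itself. No trajectory starting in this ball converges. By Brouwer's theorem, one of them is periodic. ∎

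**Proof of Theorem 3.3:** a) For $v\in\mathbb R^M$, let $\operatorname{osc}v=\max_iv_i-\min_iv_i$. Then

$$\tfrac12(\operatorname{osc}v)^2\le\|\Pi v\|^2\le\frac{\lfloor M^2/4\rfloor}{M}\,(\operatorname{osc}v)^2 . \tag{B.9}$$

The second inequality holds because a convex function on a cube is maximized at a vertex.

Let $\mathcal V(X)^2$ be the sum of $(\operatorname{osc}v)^2$ over the rows $v$ of $X$, in an orthonormal basis adapted to the components. Then $\mathcal V$ is a seminorm, and no combining step increases it.

Apply the map $f$ of (B.1) to each column of $X$. Since $\|X\Pi\|^2=\frac1M\sum_{i<j}\|x^i-x^j\|^2$, inequality (B.9) gives

$$\mathcal V(f(X))^2\le2\|f(X)\Pi\|^2\le2\|X\Pi\|^2\le c_M^2\,\mathcal V(X)^2 .$$

As $\gamma\bar K\le1$, a computation multiplies $\mathcal V$ by at most

$$q=1-\gamma\,(\bar K-c_M\Delta).$$

We have $q<1$ exactly when $\kappa<\kappa_M$. Lemma B.1 then gives convergence.

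b) Here $q>1$ for every $\gamma>0$. Let $S$ be a set of $\lfloor M/2\rfloor$ processors, with indicator vector $\mathbf 1_S$. Choose $i\in S$ and $j\notin S$. Let $A$ be the matrix by which the processors in $S$ copy $i$ and the others copy $j$. It belongs to $\bar{\mathcal A}$, since repeating a one-way message approximates a copy.

With $\xi=\Pi\mathbf 1_S$ and $\zeta=e_i-e_j$, we have

$$\Pi Av=(\zeta^Tv)\,\xi,\qquad \zeta^T\xi=1,\qquad \|\xi\|\,\|\zeta\|=c_M . \tag{B.10}$$

Index the components by the $M\times M$ permutation matrices $\sigma$. Let $X_0$ have the rows $(\sigma\xi)^T/\|\xi\|$, and let $X_1$ have the rows $(\sigma\zeta)^T/\|\zeta\|$. For $u,v$ orthogonal to $\mathbf 1$, symmetry and a comparison of traces give

$$\sum_\sigma(\sigma u)(\sigma v)^T=\frac{M!}{M-1}\,(u^Tv)\,\Pi .$$

Hence $X_0^TX_0=X_1^TX_1$ and $X_0^TX_1=X_1^TX_0$. The column spaces of $X_0+X_1$ and $X_0-X_1$ are therefore orthogonal. Both are nonzero, because $c_M>1$.

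Let $R$ be the reflection that equals $I$ on the first of these spaces and $-I$ on its orthogonal complement. Then $RX_0=X_1$. Take

$$J(x)=\tfrac12\,x^T(\bar KI-\Delta R)\,x ,$$

whose Hessian has the eigenvalues $\mu$ and $K$.

One computation takes $X_0$ to $(1-\gamma\bar K)X_0+\gamma\Delta X_1$. Now apply $\sigma A\sigma^{-1}$ to each component $\sigma$. By (B.10), the result is $qX_0$ plus a configuration with equal columns. Configurations with equal columns form an invariant subspace, so the combined map has the eigenvalue $q>1$. Approximating $A$ by a finite product, we obtain a finite lockstep schedule whose map $\mathcal W$ has spectral radius greater than 1.

It remains to make the schedule regular. Let $\mathcal R$ apply all matrices of the protocol, in turn, to every component. It is invertible, since $a<1$. Let $N$ be the dimension of the space of configurations. By the Cayley–Hamilton theorem, $I$ is a linear combination of $\mathcal R,\dots,\mathcal R^N$. The sequence $\operatorname{tr}\mathcal W^m$ is unbounded, so $|\operatorname{tr}(\mathcal R^k\mathcal W^m)|>N$ for some $k,m\ge1$. The map $\mathcal R^k\mathcal W^m$ then has spectral radius greater than 1, and it is the period map of a regular lockstep schedule. ∎
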